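# CONCAVITY OF THE HAMILTONIAN CAN FAIL ON THE SINGULAR SET OF A PARTIAL DIFFERENTIAL CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Derzko, Sethi and Thompson stated a maximum principle for systems governed by an arbitrary linear partial differential operator. They showed that it is sufficient when the maximized Hamiltonian and the boundary term are concave in the state. For ordinary and parabolic equations, concavity of the Hamiltonian is also necessary on the singular set. We study how far this converse extends, for linear-quadratic problems with a scalar state.

It holds for every well-posed problem of order $m$ whose control weight is of class $C^{2m}$, but it is false in general. For each integer $l\ge0$ we construct a problem of order $16l+4$ in three variables, with a constant coefficient operator, local boundary conditions and $C^l$ data. Its unique optimal control is singular, with a Hamiltonian strictly convex in the state, outside a set of arbitrarily small measure. Thus the smoothness needed for the converse grows linearly with the order. The examples rest on a lower bound, with sharp Sobolev exponent, for the radiation emitted by sources supported in a suitable set of almost full measure.

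**KEY WORDS:**

- Optimal control
- Singular controls
- Concave Hamiltonian
- Wave operator
- Nonradiating sources

## 1. Introduction

We consider the problem

$$\max J(u)=\int_\Omega \big(q(t)x^2-\sigma(t)u^2\big)\,dt \tag{1.1}$$

subject to

$$Ax=u \ \text{ in }\Omega,\qquad Bx=0\ \text{ on }\partial\Omega,\qquad |u|\le1, \tag{1.2}$$

where $\Omega\subset\mathbb R^n$ is bounded, $A$ is a scalar linear partial differential operator of order $m$, and the boundary value problem is well posed in $L^2$. This is a linear-quadratic case of the problem of Derzko, Sethi and Thompson [3].

The control $u=0$ has state $x=0$ and adjoint $\lambda=0$. The corresponding Hamiltonian is $H=qx^2-\sigma u^2$, so the maximum principle of [3] says that $\sigma\ge0$. The maximized Hamiltonian is then $qx^2$. The sufficiency theorem of [3], which follows [2, 9], requires it to be concave, that is, $q\le0$.

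Concavity need not hold where $\sigma>0$, since a large cost of control can outweigh a convex reward. On the *singular set* $Z=\{\sigma=0\}$, however, the maximum principle says nothing about $u$. The natural improvement of [3] is that optimality should imply

$$q\le0\quad\text{almost everywhere on } Z. \tag{1.3}$$

For $\dot x=u$ this is Kelley's condition [5]. At interior points of $Z$ it is elementary for every $A$, but $Z$ may be nowhere dense. Mazari-Fouquer and Nadin [10] proved the corresponding condition on an arbitrary measurable singular set for semilinear heat equations. Theirs is the closest earlier result. It allows nonlinear data and a volume constraint, which we do not treat. Other second order conditions for singular controls appear in [1, 8]. We know of no earlier example in which (1.3) fails.

Since [3] treats all operators and boundary conditions alike, it raises the question whether (1.3) is equally general. Write $\Box=\partial_0^2-\Delta$ for the wave operator in $d$ space variables. We prove the following.

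* Condition (1.3) is necessary whenever $\sigma\in C^{2m}$. For bounded measurable $\sigma$ it is necessary for constant coefficient elliptic operators, for the heat operator, and for the initial-boundary value problems for $\Box$ and $\Box^{2k}+1$ on a box (Theorem 1).
* Let $d\ge2$ and $k=4l+1$, and give $\Box^{2k}+1$ its natural conditions at the initial and final times. Then (1.3) can fail on nearly all of $\Omega$, with $q\in C^\infty$ and $\sigma\in C^l$ (Theorem 2). Already $l=1$ meets the smoothness assumptions of [3].
* For the wave equation with $d\ge2$ and continuous $\sigma$, (1.3) can fail once a multiple of the final energy is subtracted from (1.1) (Theorem 3). This cannot happen when $d=1$.

So no fixed degree of smoothness makes (1.3) necessary for all operators. Moreover, although (1.3) is an interior pointwise condition, its necessity depends on the boundary conditions. We do not find the exact smoothness threshold. For $m=16l+4$ we place it between $(m-4)/16$ and $2m$.

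Two devices are borrowed. Moving a spectrum along arithmetic progressions by changing a function on a small set goes back to Menshov, and our two-level version resembles that of Kozma and Olevskiĭ [6]. Concentration of oscillating solutions along light rays is geometrical optics [7].

## 2. Preliminaries

Let $Q=(0,1)\times\mathbb T^d$, with points $t=(t_0,y)$ and measure normalized to one. For $u\in L^2(Q)$ let $u_\xi(t_0)$, $\xi\in\mathbb Z^d$, be its Fourier coefficients in $y$. Put

$$\hat u(a)=\int_0^1u_\xi(t_0)e^{-i\tau t_0}\,dt_0,\qquad a=(\tau,\xi).$$

Integration in $a$ means integration in $\tau$ and summation in $\xi$. Given $k\ge1$, $s>0$ and $R_0\ge1$, define

$$X(u)=\int (R_0+|a|)^{-2s}|\hat u(a)|^2\,da,\qquad 
e_\xi(u)=\sum_{\pm}\sum_{j<k}|\partial_\tau^j\hat u(\pm|\xi|,\xi)|^2. \tag{2.1}$$

Thus $X(u)$ is a squared $H^{-s}$ norm. The numbers $e_\xi(u)$ measure $\hat u$ on the light cone only, and they vanish when $u=\Box^k\phi$ with $\phi\in C_c^\infty(Q)$.

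### Radiation Theorem

*Let $d\ge2$ and $\tfrac12<s<k$, and let $l$ be an integer with*

$$0\le l<\frac{(2s-1)(2k-2s)}{6k+1-4s}. \tag{2.2}$$

*For every $\varepsilon>0$ and every sufficiently large power of two $R_0$, there is a function $\sigma\ge0$ in $C^l(\overline Q)$, even in each $y_i$, such that $|\{\sigma>0\}|<\varepsilon$ and*

$$X(u)\le\varepsilon\sum_{|\xi|\ge R_0}e_\xi(u)+\int_Q\sigma|u|^2\qquad\text{for all }u\in L^2(Q). \tag{2.3}$$

**Proof.** By (2.2) we can choose $\beta>(4k+1-2s)/(2k-2s)$ with $l(\beta+1)<2s-1$. Note that $\beta>2$. Choose $\mu>0$ so small that $\beta>2+2\mu$ and

$$1+3\mu+l(\beta+1+3\mu)<2s,\qquad 1+3\mu+4k-2\beta(k-s)<2s. \tag{2.4}$$

Below, $R$ runs over the powers of two with $R\ge R_0$. Constants $C$ are independent of $u$, $R$ and $R_0$. We write $X=X(u)$, which is finite, and $E=\sum_{|\xi|\ge R_0}e_\xi(u)$.

Since $u$ is supported in $0\le t_0\le1$, the function $\partial_\tau^j\hat u$ is the convolution in $\tau$ of $\hat u$ with a fixed Schwartz function. Translation by $\tau'$ changes $R_0+|a|$ by a factor of at most $1+|\tau'|$. Young's inequality therefore gives

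$$\int(R_0+|a|)^{-2s}|\partial_\tau^j\hat u|^2\,da\le CX,\qquad j\le k+1. \tag{2.5}$$

Fix $\rho\ge0$ in $C_c^\infty(-\pi,\pi)$ with integral $2\pi$. For $0<\alpha\le\frac12$, let $\rho_\alpha$ be the $2\pi$-periodization of $\alpha^{-1}\rho(\cdot/\alpha)$. Its Fourier coefficients satisfy

$$c_0=1,\qquad \sum|c_j|^2\le C\alpha^{-1},\qquad\sum|j|^{2s}|c_j|^2\le C\alpha^{-1-2s}.$$

Let $b=(b_0,b')\in\mathbb R\times\mathbb Z^d$ with $|b'|>2R$, and let $w(t)=\rho_\alpha(b\cdot t+\vartheta)$, where $\vartheta$ is any phase. Then $|\{w>0\}|\le\alpha$. Expanding $w$ in its Fourier series gives

$$|\hat u(a)|\le|\widehat{wu}(a)|+\sum_{j\ne0}|c_j|\,|\hat u(a+jb)|. \tag{2.6}$$

For each $t_0$, the functions $e^{i\xi\cdot y}$ with $|\xi|\le R$ are orthonormal for the weight $w(t_0,\cdot)$. By Bessel's inequality,

$$\int_0^1\sum_{|\xi|\le R}|(wu)_\xi(t_0)|^2\,dt_0\le\int_Q w|u|^2. \tag{2.7}$$

*Step 1. Passing to spacelike frequencies.* Put

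$$\Sigma=\{a:|\xi_1|\ge3\max(|\tau|,|\xi_2|)\},\qquad Y=\int_\Sigma(R_0+|a|)^{2\mu-2s}|\hat u|^2\,da.$$

Take $w_R=\rho_\alpha(4Ry_1)$ with $\alpha=R^{-\mu/(1+2s)}$, so that $b\cdot t=4Ry_1$. For $j\neq0$, the translates of $\{|a|\le R\}$ by $jb$ are disjoint and lie in $\Sigma$. On the $j$-th translate, $R_0+|a|\le6R|j|$.

Apply the Cauchy–Schwarz inequality with weights $|j|^{2s}$ to (2.6), and use (2.7) and Plancherel's theorem. This gives

$$\int_{|a|\le R}|\hat u|^2\le C\int_Qw_R|u|^2+CR^{\mu}R^{2s-2\mu}Y.$$

Multiplying by $R^{-2s}$ and summing over $R$, we obtain

$$X\le C\sum_RR^{-2s}\int_Qw_R|u|^2+CY. \tag{2.8}$$

*Step 2. Sampling on planes tangent to the cone.* Put $\eta=R^{-2\mu}$ and $N=\lceil R^{1+2\mu}\rceil$. For integers $|\nu|\le N$ let

$$v_\nu=(\nu,N,0,\dots,0),\qquad \omega_\nu=v_\nu/|v_\nu|.$$

Let $a=(\tau,\xi)\in\Sigma$ with $|a|\le R$. As $\nu$ increases, $\omega_\nu\cdot\xi$ moves from $(\xi_2-\xi_1)/\sqrt2$ to $(\xi_2+\xi_1)/\sqrt2$ in steps of at most $R/N\le\eta$. The number $\tau$ lies between these two values. Hence $|\tau-\omega_\nu\cdot\xi|\le\eta$ for some $\nu$, and for that $\nu$,

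$$|\hat u(\tau,\xi)|^2\le2|\hat u(\omega_\nu\cdot\xi,\xi)|^2+2\eta\int_{|\tau'-\tau|\le\eta}|\partial_\tau\hat u(\tau',\xi)|^2\,d\tau'.$$

Integrate over these $a$ and use (2.5). The result is

$$\int_{\Sigma\cap\{|a|\le R\}}|\hat u|^2\le4\eta D_R+C\eta^2R^{2s}X,\qquad D_R=\sum_\nu\sum_{|\xi|\le R}|\hat u(\omega_\nu\cdot\xi,\xi)|^2.$$

Multiplying by $R^{2\mu-2s}$ and summing gives

$$Y\le C\sum_RR^{-2s}D_R+CR_0^{-2\mu}X. \tag{2.9}$$

*Step 3. Passing to the cone.* Let $L=\lceil R^\beta/N\rceil$. Since $\beta>2+2\mu$, we have $L>2R$ when $R_0$ is large. Put

$$b_\nu=L(|v_\nu|,v_\nu),\qquad \alpha=R^{-1-3\mu},\qquad w_{R,\nu}=\rho_\alpha(b_\nu\cdot t+\vartheta_\nu).$$

The phases $\vartheta_\nu$ will be chosen in Step 4. For $|\xi|\le R$ and $j\ne0$,

$$(\omega_\nu\cdot\xi,\xi)+jb_\nu=(\omega_\nu\cdot\zeta,\zeta),\qquad\zeta=\xi+jLv_\nu.$$

The lattice points $jv_\nu$ are distinct and $L>2R$. Hence the map $(\xi,j,\nu)\mapsto\zeta$ is injective. For large $R_0$ we also have $|\zeta|\ge R^\beta/2\ge R^2$.

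The vectors $\zeta$ and $\xi$ have the same component orthogonal to $\omega_\nu$, so $|\zeta|^2-(\omega_\nu\cdot\zeta)^2\le R^2$. Consequently $\omega_\nu\cdot\zeta$ is within $R^2/|\zeta|\le1$ of one of the numbers $\pm|\zeta|$.

Expand $\hat u(\cdot,\zeta)$ about that number by Taylor's formula. Bound the $k$-th derivative in the remainder by its $H^1$ norm on an interval of length two. We obtain

$$|\hat u(\omega_\nu\cdot\zeta,\zeta)|^2\le Ce_\zeta(u)+CR^{4k}|\zeta|^{2s-2k}X_\zeta,$$

where

$$X_\zeta=\int(R_0+|(\tau,\zeta)|)^{-2s}\big(|\partial_\tau^k\hat u|^2+|\partial_\tau^{k+1}\hat u|^2\big)(\tau,\zeta)\,d\tau.$$

By (2.5), $\sum_\zeta X_\zeta\le CX$. Now use (2.6), (2.7), the bound $\sum|c_j|^2\le C/\alpha$, and injectivity. Since $s<k$, they yield

$$D_R\le2\sum_\nu\int_Qw_{R,\nu}|u|^2+CR^{1+3\mu}\big(E+R^{4k-2\beta(k-s)}X\big). \tag{2.10}$$

Write $W_R=w_R+\sum_\nu w_{R,\nu}$. Combining (2.8)–(2.10) with (2.4), we find $c>0$ such that

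$$X\le C\sum_RR^{-2s}\int_QW_R|u|^2+CR_0^{-c}(E+X).$$

For large $R_0$ the last $X$ can be absorbed. This proves (2.3) with $\sigma=2C\sum_RR^{-2s}W_R$. Moreover

$$|\{\sigma>0\}|\le\sum_R\big(R^{-\mu/(1+2s)}+(2N+1)R^{-1-3\mu}\big),$$

which tends to zero as $R_0\to\infty$.

*Step 4. Smoothness.* For each $R$, choose the phases $\vartheta_\nu$ independently and uniformly. At a fixed point $t$, each event

$$\operatorname{dist}(b_\nu\cdot t+\vartheta_\nu,\,2\pi\mathbb Z)\le2\pi\alpha$$

has probability $2\alpha$. The probability that at least $K$ of them occur is at most $(2\alpha(2N+1))^K\le(CR^{-\mu})^K$.

There is a net in $\overline Q$ of mesh $\alpha/\max_\nu|b_\nu|$ with at most $R^{C_0}$ points, where $C_0$ is independent of $R$. Fix $K>C_0/\mu$. For large $R_0$, some choice of phases gives fewer than $K$ events at every point of the net. Then every point of $\overline Q$ lies in the supports of fewer than $K$ of the functions $w_{R,\nu}$. Since $|b_\nu|\le CR^\beta$,

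$$\|W_R\|_{C^l(\overline Q)}\le CR^{1+3\mu+l(\beta+1+3\mu)}.$$

By (2.4), the series for $\sigma$ converges in $C^l$. Finally, replace $\sigma$ by the sum of its $2^d$ reflections in the variables $y_i$. This preserves (2.3) and multiplies $|\{\sigma>0\}|$ by at most $2^d$. ∎

The restriction $s>\frac12$ is sharp.

**Lemma.** *Let $s\le\frac12$ and let $S\subset Q$ have positive measure. There is no constant $C$ such that $X(u)\le C\sum_\xi e_\xi(u)$ for all $u\in L^2(Q)$ vanishing off $S$.*

**Proof.** Take $u^\theta=e^{i\theta t_0}1_S$. Then $X(u^\theta)\ge c(1+|\theta|)^{-2s}$, which is not integrable over $\theta\in\mathbb R$. On the other hand,

$$\int_{\mathbb R}\sum_\xi e_\xi(u^\theta)\,d\theta=2\sum_{j<k}\int|\partial_\tau^j\widehat{1_S}|^2\,da<\infty.\qquad∎$$

## 3. The Optimal Control Problem

Let $A$ have bounded real coefficients. We call (1.2) *well posed* if its solution is $x=Tu$, where $T$ is bounded on $L^2(\Omega)$ and $TA\phi=\phi$ for $\phi\in C_c^\infty(\Omega)$. We allow a boundary penalty and consider

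$$J(u)=\int_\Omega(qx^2-\sigma u^2)\,dt-\|\Theta u\|^2. \tag{3.1}$$

Here $q,\sigma\in L^\infty(\Omega)$ and $\sigma\ge0$. The operator $\Theta$ is bounded from $L^2(\Omega)$ to a Hilbert space, and $\Theta A\phi=0$ for $\phi\in C_c^\infty(\Omega)$. Problem (1.1) is the case $\Theta=0$.

By homogeneity and density, $u=0$ is optimal exactly when $J\le0$ on $L^2(\Omega)$. In that case the Hermitian extension of $J$ is nonpositive on complex functions as well.

The examples are set in $\Omega=(0,1)\times(0,\pi)^d$, with measure normalized to one. On the lateral faces we impose $\Delta^jx=0$ for $2j<m$. As usual, this means that $x$ and $u$ are extended to $Q$ as odd functions of each $y_i$ and the equation is solved mode by mode. Only modes with $|\xi|\ge1$ occur. We use three problems:

* **(W)** $A=\Box$, with $x=\partial_0x=0$ at $t_0=0$.
* **(C)** $A=\Box^{2k}+1$, with $\partial_0^jx=0$ at $t_0=0$ for $j<4k$.
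* **(N)** $A=\Box^{2k}+1$, with $\partial_0^j\Box^kx=0$ at $t_0=0$ and $t_0=1$ for $j<2k$.

In each case the boundary operators have order less than $m$, as [3] requires.

Put $P_\xi=(\partial_0^2+|\xi|^2)^k$. Problem (N) asks for $x_\xi\in H^{2k}(0,1)$ such that

$$(P_\xi x_\xi,P_\xi\phi)+(x_\xi,\phi)=(u_\xi,\phi)\qquad\text{for all }\phi\in H^{2k}(0,1). \tag{3.2}$$

The Lax–Milgram theorem gives a unique solution, with $\|x_\xi\|\le\|u_\xi\|$. So (N) is well posed and self-adjoint.

Problems (W) and (C) are well posed and satisfy

$$\|x\|_{L^2}\le C\|u\|_{H^{-r}(\mathbb R\times\mathbb T^d)},\qquad r=1\text{ for (W)},\quad r=2k\text{ for (C)}. \tag{3.3}$$

To see this, let $\mathcal K$ be the backward solution operator of $\Box$, acting on functions that vanish for $t_0>1$. It commutes with derivatives. By the energy inequality it gains one derivative on bounded time intervals.

For $g\in L^2(Q)$, the adjoint solution of (W) is $\lambda=\mathcal Kg$. That of (C) solves the Volterra equation $\lambda=\mathcal K^{2k}(g-\lambda)$. In both cases the $H^r$ norm of $\lambda$ on $(-1,2)\times\mathbb T^d$ is at most $C\|g\|$. The identity $(x,g)=(u,\lambda)$ gives (3.3).

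## 4. Derivation of Necessary Conditions

**Theorem 1.** *Let (1.2) be well posed and let $u=0$ maximize (3.1). Then (1.3) holds under either of the following hypotheses.*

*(a) $\sigma\in C^{2m}(\Omega)$.*

*(b) $A$ has constant coefficients, and there are an integer $r\ge0$ and a vector $\theta\in\mathbb R^n$, nonzero if $r\geq1$, with two properties. First, for $u$ supported in any fixed compact set $K\subset\Omega$,*

$$\|Tu\|+\|\Theta u\|\le C_K\|u\|_{H^{-r}(\mathbb R^n)}. \tag{4.1}$$

*Second, as $\Lambda\to\infty$,*

$$\Lambda^{-r}A(\partial+i\Lambda\theta)\longrightarrow A_\infty=cV_1\cdots V_p+c_0 \tag{4.2}$$

*coefficient by coefficient, where the $V_j$ are constant real vector fields and $c,c_0\in\mathbb C$.*

**Proof.** We use the fact that the gradient of an $H^1$ function vanishes almost everywhere on its zero set [4, Lemma 7.7]. By iteration, the derivatives of an $H^r$ function up to order $r$ vanish almost everywhere on its zero set.

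(a) Almost every $t^*\in Z$ is a Lebesgue point of $q$ at which $\sigma(t)=o(|t-t^*|^{2m})$. Take $x=\phi((t-t^*)/h)$ with $0\ne\phi\in C_c^\infty$, and $u=Ax=O(h^{-m})$. Then

$$0\ge J(u)=h^n\Big(q(t^*)\int\phi^2+o(1)\Big),$$

so $q(t^*)\le0$.

(b) Suppose that $q>0$ on a compact set $S\subset Z$ of positive measure. Let $S_h$ be the set of points $t$ such that $t+h\sum_j\epsilon_jV_j\in S$ for every $\epsilon\in\{0,1\}^p$. Define

$$\phi_h(t)=\int_{[0,1]^p}1_{S_h}\Big(t-h\sum_j z_jV_j\Big)\,dz.$$

Continuity of translations shows that $\phi_h\to1_S$ in $L^2$ as $h\to0$. Also $V_1\cdots V_p\phi_h$ is a finite difference of $1_{S_h}$, and it vanishes off $S$.

Given $\delta>0$, take $h$ small and mollify $\phi_h$. We obtain $\psi\in C_c^\infty(\Omega)$, supported in a fixed compact neighbourhood of $S$, with

$$\|\psi-1_S\|<\delta,\qquad\|A_\infty\psi\|_{L^2(\Omega\setminus S)}<\delta.$$

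By (4.2),

$$g_\Lambda:=A(e^{i\Lambda\theta\cdot t}\psi)=\Lambda^re^{i\Lambda\theta\cdot t}\psi_\Lambda,\qquad\text{where }\psi_\Lambda\to A_\infty\psi\text{ in }C_c^\infty.$$

Let $f\in H^r(\mathbb R^n)$ have norm one and vanish almost everywhere on $S$. In $\int g_\Lambda f$, integrate by parts $r$ times in the direction $\theta$. Every term containing fewer than $r$ derivatives of $f$ can be integrated by parts once more, and is $O(\Lambda^{-1})$. In the remaining term, the derivative of $f$ vanishes on $S$. Hence, uniformly in $f$,

$$\Big|\int g_\Lambda f\Big|\le C\|\psi_\Lambda\|_{L^2(\Omega\setminus S)}+O(\Lambda^{-1}),$$

with $C$ independent of $\delta$. For large $\Lambda$ the right side is less than $2C\delta$.

By the Hahn–Banach theorem, there is $u\in L^2$, vanishing off $S$, with $\|u-g_\Lambda\|_{H^{-r}}\le3C\delta$. From (4.1) we get

$$\|Tu-e^{i\Lambda\theta\cdot t}1_S\|+\|\Theta u\|=O(\delta).$$

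Since $\sigma|u|^2=0$, it follows that $J(u)=\int_Sq+O(\delta)$. This is positive for small $\delta$, a contradiction. ∎

Hypothesis (b) covers the following cases.

1. *Constant coefficient elliptic operators and the heat operator, with any well-posed boundary conditions and any $\Theta$.* Take $r=m$ and any $\theta\neq0$ in the elliptic case. For the heat operator take $r=1$ and the time direction. The limit (4.2) is a constant. The function $\lambda=T^*g+\Theta^*g_1$ satisfies the formal adjoint equation $A'\lambda=g$, so (4.1) follows from interior regularity by duality.
2. *Problems (W) and (C) with $\Theta=0$.* Here (4.1) follows from (3.3). For a null vector $\theta$, the operator $\Lambda^{-1}\Box(\partial+i\Lambda\theta)$ tends to $i$ times a real vector field. This gives (4.2).
3. *A product of constant real vector fields plus a constant, with any well-posed boundary conditions and any $\Theta$.* Take $r=0$ and $\theta=0$. This includes (W), (C) and (N) when $d=1$.

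## 5. Optimality Without Concavity

**Theorem 2.** *Let $d\ge2$ and $0<\varepsilon<1$. Let $l\ge0$ be an integer and $k=4l+1$. For problem (N), which has order $16l+4$, there are $q\in C^\infty(\overline\Omega)$ and $0\le\sigma\in C^l(\overline\Omega)$ such that*

$$q=1\quad\text{and}\quad\sigma=0\qquad\text{outside a set of measure less than }\varepsilon,$$

*and the functional (1.1) satisfies*

$$J(u)\le-\int_\Omega x^2\qquad\text{for all }u\in L^2(\Omega). \tag{5.1}$$

*In particular, $u=0$ is the unique optimal control, and (1.3) fails on a set of measure greater than $1-\varepsilon$.*

**Proof.** Take $s=3/4$ if $l=0$, and $s=(k+1)/2$ otherwise. In the second case the right side of (2.2) is $4lk/(4k-1)>l$. So the Radiation Theorem applies in both cases.

Put $z_\xi=P_\xi x_\xi$ and $I=(1-\varepsilon/4,1)$. Write $\|\cdot\|_I$ for the $L^2$ norm over $t_0\in I$. We first prove three estimates, with constants independent of $\xi$.

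*The state controls the radiation.* The functions $t_0^je^{\pm i|\xi|t_0}$, $j<k$, span the kernel of $P_\xi$. Using them in (3.2) gives

$$e_\xi(u)=e_\xi(x)\le2k\|x_\xi\|^2. \tag{5.2}$$

*A weak norm of the control bounds $z_\xi$.* Taking $\phi=e^{i\tau t_0}$ in (3.2) gives

$$(|\xi|^2-\tau^2)^k\hat z=\hat u-\hat x.$$

The set where $\big||\tau|-|\xi|\big|<\frac12$ has length two, and $|\hat z|\le\|z_\xi\|$ everywhere. This set therefore contributes at most $2\|z_\xi\|^2$ to the integral $\int|\hat z|^2d\tau=2\pi\|z_\xi\|^2$. Off this set, $\big||\xi|^2-\tau^2\big|\ge|a|/2$. Hence

$$\|z_\xi\|^2\le C\int|a|^{-2k}|\hat u|^2\,d\tau+C|\xi|^{-2k}\|x_\xi\|^2. \tag{5.3}$$

*The state can be observed on $I$.* Write $x_\xi=x'+x''$, where $x'$ solves $P_\xi x'=z_\xi$ with zero initial data and $P_\xi x''=0$. The kernel $\sin(|\xi|t_0)/|\xi|$ is bounded by one on $(0,1)$, so $\|x'\|\le\|z_\xi\|$.

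The Gram matrix on $I$ of the functions $t_0^je^{\pm i|\xi|t_0}$ is positive definite and continuous for $|\xi|\ge1$. By the Riemann–Lebesgue lemma it has a positive definite limit as $|\xi|\to\infty$. Its inverse is therefore bounded, and $\|x''\|\le C\|x''\|_I$. Thus

$$\|x_\xi\|\le C\big(\|x_\xi\|_I+\|z_\xi\|\big). \tag{5.4}$$

We now combine these estimates. If $R_0$ is large and $|\xi|\ge R_0$, the last term of (5.3) can be absorbed in (5.4). For these modes we also have $|a|^{-2k}\le4^s(R_0+|a|)^{-2s}$. Therefore

$$\sum_{|\xi|\ge R_0}\|x_\xi\|^2\le C_1\big(\|x\|_I^2+X(u)\big), \tag{5.5}$$

where $C_1$ does not depend on $R_0$.

Apply the Radiation Theorem with $\min(\varepsilon/2,\,1/(4kC_1))$ in place of $\varepsilon$. Fix such a large $R_0$, and call the resulting weight $\sigma_0$. By (2.3), (5.2) and (5.5),

$$X(u)\le\tfrac12\big(\|x\|_I^2+X(u)\big)+\int\sigma_0u^2,$$

and hence

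$$X(u)\le\|x\|_I^2+2\int\sigma_0u^2. \tag{5.6}$$

There remain the finitely many modes with $|\xi|<R_0$. For each of them, take $\phi=x_\xi$ in (3.2) and extend $x_\xi$ boundedly to $H^{2k}(\mathbb R)$. This gives

$$\|x_\xi\|^2\le C_\xi\|u_\xi\|_{H^{-2k}(\mathbb R)}^2\le C'_\xi X(u).$$

Together with (5.5) and (5.6), we conclude that

$$\|x\|^2\le C_2\Big(\|x\|_I^2+\int\sigma_0u^2\Big). \tag{5.7}$$

Choose a smooth function $\chi(t_0)\ge0$ that equals one on $I$ and vanishes for $t_0\le1-\varepsilon/2$. Put

$$q=1-2C_2\chi,\qquad\sigma=2C_2\sigma_0.$$

Then (5.7) gives $J(u)\le\|x\|^2-2\|x\|^2$, which is (5.1). Since $Ax=u$, the state vanishes only for $u=0$, and uniqueness follows. ∎

By case 2 of Section 4, no such example exists for (C). That problem has the same operator, domain and lateral conditions as (N).

The same phenomenon occurs for a second order equation if the objective includes the final energy

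$$\mathcal E(x)=\int_{(0,\pi)^d}\big(|\partial_0x|^2+|\nabla_yx|^2\big)(1,y)\,dy.$$

This penalty has the form allowed in (3.1). It involves derivatives of the state, so unlike Theorem 2, the next result lies outside the scalar formulation of [3].

**Theorem 3.** *Let $d\ge2$ and $0<\varepsilon<1$. For problem (W) there are $\kappa>0$ and a continuous $\sigma\ge0$, with $|\{\sigma>0\}|<\varepsilon$, such that*

$$\int_\Omega(x^2-\sigma u^2)\,dt-\kappa\,\mathcal E(x)\le-\int_\Omega x^2\qquad\text{for all }u\in L^2(\Omega). \tag{5.8}$$

*Thus $u=0$ is the unique optimal control, although $q\equiv1$.*

**Proof.** Apply the Radiation Theorem with $k=1$, $s=3/4$ and $l=0$, and call the weight $\sigma_0$. Integration by parts gives

$$\hat u(\pm|\xi|,\xi)=e^{\mp i|\xi|}\big(x_\xi'(1)\pm i|\xi|x_\xi(1)\big).$$

Hence $\sum_\xi e_\xi(u)$ is a constant multiple of $\mathcal E(x)$. By (3.3) and (2.3),

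$$\|x\|^2\le C\|u\|_{H^{-1}}^2\le C'X(u)\le C_3\Big(\mathcal E(x)+\int\sigma_0u^2\Big).$$

Take $\kappa=2C_3$ and $\sigma=2C_3\sigma_0$. ∎

Cases 2 and 3 of Section 4 show that Theorem 3 is false with $\kappa=0$, and false for $d=1$.

## 6. Extensions

I. The examples persist under changes of the objective. In Theorem 2, replace the integrand by any $F$ such that $F(0,0,t)=0$ and $F(x,u,t)\le(q+\frac12)x^2-\sigma u^2$. By (5.1), $u=0$ remains the unique optimal control.

II. The Radiation Theorem has a consequence for the inverse source problem. Let $d\ge2$ and $s>\frac12$. The proof of Theorem 3 gives a relatively closed set $Z\subset\Omega$, of measure arbitrarily close to one, such that

$$\|u\|_{H^{-s}}^2\le C\,\mathcal E(x)$$

for every source $u\in L^2$ in (W) that vanishes off $Z$. (For $s\ge1$, use any smaller exponent in $(\frac12,1)$.) Such a source is stably determined by the final state alone, although it depends on both time and space. The Lemma of Section 2 shows that the range of $s$ is sharp in the periodic setting.

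III. Two questions remain open here. The first is the least smoothness of $\sigma$ that makes (1.3) necessary for all well-posed problems of order $m$. Theorems 1 and 2 determine only its linear growth along the orders $m=16l+4$. The second is whether an example of the form (1.1), without an energy penalty, exists with order less than four.

## References

1. M.S. Aronna, J.F. Bonnans and A. Kröner, Optimal control of infinite dimensional bilinear systems: application to the heat and wave equations, arXiv:1602.06469.
2. K.J. Arrow and M. Kurz, *Public Investment, the Rate of Return, and Optimal Fiscal Policy*, Johns Hopkins Press, Baltimore, 1970.
3. N.A. Derzko, S.P. Sethi and G.L. Thompson, Necessary and sufficient conditions for optimal control of quasilinear partial differential systems, Management Sciences Research Report No. 453, Carnegie-Mellon University, 1979.
4. D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.
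5. H.J. Kelley, A second variation test for singular extremals, *AIAA Journal* 2 (1964), 1380–1382.
6. G. Kozma and A. Olevskiĭ, Menshov representation spectra, arXiv:math/0510616.
7. P.D. Lax, Asymptotic solutions of oscillatory initial value problems, *Duke Math. J.* 24 (1957), 627–646.
8. H. Lou and J. Yong, Second-order necessary conditions for optimal control of semilinear elliptic equations with leading term containing controls, arXiv:1703.08649.
9. O.L. Mangasarian, Sufficient conditions for the optimal control of nonlinear systems, *SIAM J. Control* 4 (1966), 139–152.
10. I. Mazari-Fouquer and G. Nadin, Localising optimality conditions for the linear optimal control of semilinear equations via concentration results for oscillating solutions of linear parabolic equations, arXiv:2205.11847.
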